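# Minimax Underlying Dynamic Regret: Fast Rates for Convex Losses from Noisy Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

Underlying dynamic regret evaluates an online learner against a changing comparator that is observed with unbiased noise after each round. For convex losses and $k$-th order path length $P$, Qian et al. (2024) proved a bound of $\widetilde O(\sqrt T+T^{\frac{k+2}{2k+3}}P^{\frac1{2k+3}})$, and left open whether $\sqrt{T(1+P)}$ is attainable for $k=0$ without a meta learner. We show that the minimax rate is polynomially smaller than both. It equals $\Theta(\log T+T^{\frac1{2k+3}}P^{\frac2{2k+3}})$, a rate previously associated with strongly convex and exp-concave losses. The key step shifts each observation by the current gradient, which turns linearized regret into regret for a squared loss. A wavelet detection-restart method without a meta learner attains the rate up to less than one logarithmic factor, and a tree-weighting method removes that factor. Both use one gradient, one projection and $O(d\log T)$ further operations per round, and neither needs $P$. The bounds are dimension-free. A lower bound matches them in all parameters other than $k$ whenever the noise does not exceed the diameter of the domain.

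## 1. Introduction

Non-stationary online learning is usually studied through online convex optimization. In round $t\in[T]$, a learner chooses $\theta_t$ from a convex set $\Theta\subseteq\mathbb R^d$, incurs a convex loss $f_t(\theta_t)$, and receives a subgradient. Its dynamic regret against comparators $u_1,\dots,u_T\in\Theta$ is

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(\theta_t)-\sum_{t=1}^T f_t(u_t).\tag{1}$$

If nothing is known about the comparators except that their path length is at most $P$, the minimax rate is $\sqrt{T(1+P)}$ (Zhang et al., 2018).

Qian et al. (2024) introduced *underlying dynamic regret*, in which the learner also receives an unbiased estimate $\widetilde u_t$ of $u_t$ after acting. Their method restarts a single model whenever the wavelet coefficients of these estimates become large. For convex losses and $k=0$, their main theorem gives $\widetilde O(\sqrt T+T^{2/3}P^{1/3})$. Their Remarks 4 and 5 name $\sqrt{TP}$ as the rate to aim for.

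This paper shows that the observations allow much smaller regret than that target. The table compares the rates at a fixed Lipschitz constant, diameter and noise level.

| Result | $k=0$ | General $k$ | Meta learner |
|---|---|---|---|
| Qian et al. (2024), Theorem 2 | $\widetilde O(\sqrt T+T^{2/3}P^{1/3})$ | $\widetilde O(\sqrt T+T^{\frac{k+2}{2k+3}}P^{\frac1{2k+3}})$ | no |
| Any method that ignores $\widetilde u_t$ (Remark 4) | $\Omega(\sqrt{T(1+P)})$ | $\Omega(\sqrt T(1+P)^{\frac1{2k+2}})$ | allowed |
| **Theorem 2** | $\widetilde O(1+T^{1/3}P^{2/3})$ | $\widetilde O(1+T^{\frac1{2k+3}}P^{\frac2{2k+3}})$ | no |
| **Theorems 4 and 5** | $\Theta(\log T+T^{1/3}P^{2/3})$ | $\Theta(\log T+T^{\frac1{2k+3}}P^{\frac2{2k+3}})$ | yes |

Up to logarithms, the new bound on the average regret $\mathrm{Reg}_T/T$ is the square of the bound of Qian et al. It holds even for linear losses.

**Related Work.** Wavelet-based restarts originate in online trend filtering (Baby & Wang, 2019; 2020). For curved losses, fast rates against arbitrary comparators are due to Baby & Wang (2021; 2023). Wang et al. (2026a) give nearly optimal rates for every order of variation, and Wang et al. (2026b) give a reduction to switching regret. These general-comparator results do not use comparator observations, so for convex losses they cannot go below $\sqrt T$. Hints can also yield logarithmic regret for linear losses (Dekel et al., 2017; Bhaskara et al., 2020). Those hints concern the gradient, arrive before the decision, and require a curved domain.

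Several of our tools are borrowed. Parameter-free learning of wavelet coefficients is due to Zhang et al. (2023); see also Liautaud et al. (2025). Tree weighting is due to Willems et al. (1995) and was applied to partitions of time by Veness et al. (2013). Using exponential weights at coarse scales and gradient steps at fine scales follows Gaillard & Gerchinovitz (2015). Other tools are credited where they appear.

**Organization.** Section 2 fixes the performance measure. Section 3 presents the wavelet-based method. Section 4 determines the minimax rate, and Section 5 concludes. Appendix A collects background, and Appendix B contains the proofs.

## 2. Performance Measure

Let $\Theta$ be compact and convex with diameter $D$, and let $T\ge2$. Norms are Euclidean for vectors and Frobenius for matrices and vector-valued sequences. After playing $\theta_t$, the learner receives $\widetilde u_t$ and a subgradient $\nabla_t$ of $f_t$ at $\theta_t$, with $\|\nabla_t\|\le G$. It knows $G>0$ and the noise level $\sigma>0$ defined next.

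**Assumption 1 (observation model).** *There is a filtration $(\mathcal F_t)$ such that $\theta_t,u_t$ are $\mathcal F_{t-1}$-measurable and $\nabla_t,\widetilde u_t$ are $\mathcal F_t$-measurable. The noise $\xi_t=\widetilde u_t-u_t$ satisfies $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\|\xi_t\|\le\sigma$.*

Comparators may therefore react to the past, and $f_t$ may depend on both $\theta_t$ and $\xi_t$.

**Non-stationarity Measure.** Fix an integer $k\ge0$ and write $\Delta u_t=u_t-u_{t-1}$. Put $v_t=\|\Delta^{k+1}u_t\|$ for $k+2\le t\le T$, and $v_t=0$ otherwise. Define

$$V(I)=\sum_{t\in I}v_t,\qquad V=V([T]),\qquad P=T^kV,\qquad M(x)=T^{\frac1{2k+3}}(P/x)^{\frac2{2k+3}}.$$

Our leading term is $\sigma M(\sigma)=(\sigma T)^{\frac{2k+1}{2k+3}}V^{\frac2{2k+3}}$, which is at least $V$ when $V\le\sigma T$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ involve constants that depend only on $k$. "Polynomial" always means of degree at most $k$ in $t$.

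**Remark 1 (relation to the original model).** Qian et al. (2024) assume $\|\xi_t\|^2/d\le\sigma^2$, so our $\sigma$ is $\sqrt d$ times theirs. They measure differences in $\ell_1$, so our $P$ is at most theirs. We read unbiasedness conditionally on the past. This includes the independent noise on which their wavelet-shrinkage lemmas rely. ¶

## 3. Wavelet-based Framework

We first reduce the problem to a squared loss. We then describe the detection module and the model update, and finally state the guarantees.

### 3.1. Shifted Observations

Both of our algorithms compute a point $x_t\in\mathbb R^d$ and play its projection $\theta_t$ onto $\Theta$. We use the domain conversion of Cutkosky (2020). Let $n_t$ be the unit vector along $x_t-\theta_t$, or zero if the two points coincide, and set

$$g_t=\nabla_t-\min\{0,\langle\nabla_t,n_t\rangle\}\,n_t.$$

Then $\|g_t\|\le G$, $\langle g_t,x_t-\theta_t\rangle\ge0$ and $\langle n_t,\theta_t-u_t\rangle\ge0$. Hence

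$$f_t(\theta_t)-f_t(u_t)\le\langle\nabla_t,\theta_t-u_t\rangle\le\langle g_t,x_t-u_t\rangle.\tag{2}$$

With $\eta=\sigma/G$, define the *shifted observation* and its squared loss by

$$y_t=\widetilde u_t-\eta g_t,\qquad \ell_t(x)=\|x-y_t\|^2.$$

Note that $\|y_t-u_t\|\le2\sigma$.

**Lemma 1 (Curvature from Observations).** *Let each $z_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable. With probability at least $1-\delta/2$,*

$$\sum_{t=1}^T\langle g_t,z_t\rangle\le\frac1{2\eta}\sum_{t=1}^T\big[\ell_t(u_t+z_t)-\ell_t(u_t)\big]+G\sigma\ln\frac2\delta.$$

**Remark 2 (source of the fast rate).** The bracket equals $2\eta\langle g_t,z_t\rangle+\|z_t\|^2-2\langle\xi_t,z_t\rangle$. In effect, the observation lets the learner add a quadratic penalty centered at the unknown comparator. The comparator pays nothing for this penalty, and the penalty absorbs the noise term, as in offset martingale arguments (Rakhlin & Sridharan, 2014). Lemma 1 thus makes methods for strongly convex losses applicable. The constructions below are needed to obtain the correct dependence on $\sigma$, and to remove either the meta learner or the logarithmic factor. ¶

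Let $m$ be the least power of two with $m\ge k+1$. In rounds $t\le m$, both algorithms take an arbitrary fixed $x_t\in\Theta$.

### 3.2. Detection Module and Model Update

**Wavelets.** We use discrete piecewise-polynomial wavelets (Alpert, 1993). For an interval $J$, let $\Pi_J$ be the orthogonal projection onto sequences that are polynomial on $J$ and zero elsewhere. It acts coordinatewise on vector-valued sequences. If $|J|\ge2$, its *children* are its first $2^{\lceil\log_2|J|\rceil-1}$ rounds, denoted $J_1$, and the remainder $J_2$. Its *detail projection* is

$$Q_J=\Pi_{J_1}+\Pi_{J_2}-\Pi_J.$$

For singletons we put $Q_J=0$. Splitting an interval $I$ recursively gives a binary tree $\mathcal T(I)$.

An *epoch* is a period between restarts. In an epoch starting at $s$, a *block* is a set $K=s+[i2^j,(i+1)2^j)$ with $i\ge0$ and $0\le j\le\lceil\log_2T\rceil$. The nodes of $\mathcal T([s,t])$ are exactly the distinct nonempty sets $K\cap[s,t]$.

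**Model.** The prediction is a least-squares trend plus a multiscale correction. For any interval $K$, define the features

$$\phi_K(t)=\frac{(1,z,\dots,z^k)^\top}{\sqrt{k+1}},\qquad z=\frac{t-\min K}{|K|}.$$

They have norm at most one on $K$. Each block has a coefficient matrix $W_{t,K}\in\mathbb R^{(k+1)\times d}$, updated by the coin-betting rule of Orabona & Pál (2016). With $Z_{\tau,K}=-\phi_K(\tau)g_\tau^\top/G$ and $\epsilon=\sigma/T$,

$$W_{t,K}=\frac{\epsilon+\sum_{\tau\in K,\tau<t}\langle Z_{\tau,K},W_{\tau,K}\rangle}{t-\min K+1}\sum_{\tau\in K,\tau<t}Z_{\tau,K}.\tag{3}$$

> **Algorithm 1: Detection-Restart with Shifted Observations**
>
> Set $L=\ln(2T^2/\delta)$, $\gamma=\sigma\sqrt{2(k+1)L}$ and $s=m+1$. For $t=m+1,\dots,T$:
>
> 1. Fit a polynomial to $y$ on $[\min\{s,t-k-1\},\,t-1]$ by least squares. Let $c_t$ be its value at $t$.
> 2. Set $b_t=\sum_{K\ni t}W_{t,K}^\top\phi_K(t)$ and $x_t=c_t+b_t$.
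> 3. Play $\theta_t$, observe $\nabla_t$ and $\widetilde u_t$, and form $g_t$ and $y_t$.
> 4. If $\|Q_J\widetilde u\|>2\gamma$ for some $J\in\mathcal T([s,t])$ containing $t$, discard all blocks and set $s=t+1$.

### 3.3. Theoretical Analysis

For an epoch $I=[s,e]$, write $I^\circ=[s,e-1]$ and $S_I=\sum_{J\in\mathcal T(I^\circ)}\|Q_Ju\|$, with $S_I=0$ if $I^\circ$ is empty. The first theorem bounds the number of restarts and the total size of the details that escape detection.

**Theorem 1 (Guarantee for the Detection Module).** *Under Assumption 1, the following hold together with probability at least $1-\delta/2$.*

1. *$\|Q_J\xi\|\le\gamma$ for all intervals $J\subseteq[T]$.*
2. *$\|Q_Ju\|\le3\gamma$ for every epoch $I$ and every $J\in\mathcal T(I^\circ)$.*
3. *There are at most $1+CM(\gamma)$ epochs, and $\sum_IS_I\lesssim\gamma M(\gamma)$.*

Qian et al. (2024) pay for the distance between the comparator and its polynomial fit in every round. The correction $b_t$ lets us pay only for $S_I$.

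**Theorem 2 (Overall Dynamic Regret).** *Under Assumption 1, for any $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}_T\lesssim G\Big(D+V+\sigma L+L^{\frac{2k+2}{2k+3}}\,\sigma^{\frac{2k+1}{2k+3}}\,T^{\frac1{2k+3}}P^{\frac2{2k+3}}\Big).$$

**Theorem 3 (Efficiency).** *For fixed $k$, Algorithm 1 uses one subgradient, one projection onto $\Theta$, and $O(d\log T)$ other arithmetic operations per round. It stores $O(d\log T)$ numbers.*

**Remark 3 (single-layer structure).** Algorithm 1 never weights or selects among candidate decisions. It maintains one linear model, of which $O(\log T)$ coefficient matrices are active at a time. For fixed $k$, its cost has the same order as that of the detection module of Qian et al. (2024). Unlike their framework, it prescribes the model update instead of wrapping an arbitrary base algorithm. ¶

## 4. Minimax Optimality

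### 4.1. Removing the Logarithmic Factor

Algorithm 1 incurs logarithmic costs for testing, betting and relearning the trend after a restart. To avoid these, we replace restarts by tree weighting and initialize each local predictor from recent observations.

In this section a *block* is an interval $(i2^j,(i+1)2^j]\subseteq(m,\infty)$ with $i\ge1$ and $j\ge0$. Blocks form a binary forest with roots $(2^j,2^{j+1}]$ for $2^j\ge m$. A block $I$ is *long* if $|I|\ge2m$. Its *window* $I^-$ then consists of the $|I|/2$ preceding rounds.

The point $a_t=\widetilde u_t-\Delta^{k+1}\widetilde u_t$ depends only on $\widetilde u_{t-k-1},\dots,\widetilde u_{t-1}$. Let $\mathbb B_t$ be the ball around $a_t$ of radius $\rho=(2^{k+1}+2)\sigma$. A bar over a vector denotes its projection onto $\mathbb B_t$, and we write $\bar\ell_t(x)=\|x-\bar y_t\|^2$.

> **Algorithm 2: Tree Weighting with Shifted Observations**
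>
> In each round $t>m$, process the blocks $I\ni t$ from shortest to longest.
>
> 1. If $I$ is not long, set $p_{t,I}=a_t$. Otherwise set $p_{t,I}=U_I^\top\phi_I(t)+w_I$. At the start of $I$, $w_I=0$ and $U_I^\top\phi_I$ is the least-squares polynomial of $\widetilde u$ on $I^-$.
> 2. If $I=\{t\}$, set $q_{t,I}=\bar p_{t,I}$. Otherwise $q_{t,I}$ is a weighted average of two experts: $\bar p_{t,I}$, and $q_{t,I'}$ for the child $I'$ containing the current round. Each weight is proportional to $\exp(-\Lambda/(8\rho^2))$, where $\Lambda$ is that expert's cumulative $\bar\ell$-loss in the earlier rounds of $I$.
>
> Take $x_t=q_{t,I}$ for the root $I\ni t$, play $\theta_t$, and form $y_t$. For each long $I\ni t$, put $h_t=p_{t,I}-y_t$ and $\alpha=1/(4|I|)$, and update
> $$U_I\leftarrow U_I-\alpha\phi_I(t)h_t^\top,\qquad w_I\leftarrow\mathrm{Proj}_{\{\|w\|\le\sigma/\sqrt{|I|}\}}(w_I-\alpha h_t).$$

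**Theorem 4 (Sharp Upper Bound).** *Algorithm 2 does not use $T$, $P$ or $\delta$, and it meets the resource bounds of Theorem 3. Under Assumption 1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\lesssim G\Big(D+V+\sigma\ln\frac T\delta+\sigma^{\frac{2k+1}{2k+3}}T^{\frac1{2k+3}}P^{\frac2{2k+3}}\Big).$$

### 4.2. Lower Bound

In this subsection, $V$ and $P=T^kV$ denote budgets that the comparators must respect.

**Theorem 5 (Minimax Rate).** *Let $\sigma\le D$ and $0\le V\le DT$. On every compact convex domain of diameter $D$,*

$$\inf_{\text{learners}}\ \sup_{\text{environments}}\mathbb E[\mathrm{Reg}_T]\asymp G\Big(D+V+\sigma\ln T+\sigma^{\frac{2k+1}{2k+3}}T^{\frac1{2k+3}}P^{\frac2{2k+3}}\Big).$$

*The lower bound holds for oblivious comparators, even if the learner is randomized, knows all parameters, and observes each $f_t$ in full.*

One can take $\sigma\le D$ whenever the observations lie in $\Theta$. At $V=DT$, the rate already reaches the trivial bound $GDT$.

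**Remark 4 (value of the observations).** For $V\le DT$, a learner that ignores $\widetilde u_t$ has worst-case expected regret $\gtrsim GD\sqrt T(1+P/D)^{\frac1{2k+2}}$. This is a standard type of lower bound (Zhang et al., 2018; see Wang et al., 2026a, for higher orders), and Appendix B.7 includes the short argument. Consider $G=D=\sigma=1$ and $P\ge1$. The leading term of the average regret is $(V/T)^{\frac1{2k+3}}$ in Qian et al. (2024), at least $(V/T)^{\frac1{2k+2}}$ without observations, and $(V/T)^{\frac2{2k+3}}$ here. ¶

**Remark 5 (regret and tracking error).** Our methods need subgradients of the losses that appear in (1). They do not bound $\sum_t\|\theta_t-u_t\|$ at the fast rate, so they do not conflict with lower bounds for estimating $u_t$. ¶

## 5. Conclusion

We determined the minimax underlying dynamic regret for convex Lipschitz losses, for every order of path length and every noise level up to the diameter of the domain. Unbiased observations of the comparator give the same exponents as curvature of the losses. Restarts guided by wavelets attain these exponents without a meta learner. We leave open whether the remaining logarithmic factor can be removed without a meta learner, and whether bounded noise can be relaxed to bounded variance.

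## A. Background: Polynomials, Wavelets, and Coin Betting

The facts in this appendix are standard. We write $\|w\|_I^2=\sum_{t\in I}\|w_t\|^2$ and $\mathrm{RSS}_I(w)=\|w-\Pi_Iw\|_I^2$.

### A.1. Polynomials and Higher-order Smoothness

**Lemma 2.** *Let $I\subseteq[T]$ be an interval of length $n$.*

*(a) Let $K$ be an interval with $|K|\le2n$ and $|\min K-\min I|\le n$. Every polynomial sequence $p$ on $I$ can be written as $U^\top\phi_K$ with $\|U\|\lesssim\|p\|_I/\sqrt n$. If $n\ge k+1$, the representation is unique.*

*(b) There is a polynomial $p$ such that $r=u-p$ satisfies*
$$\max_{t\in I}\|r_t\|\le n^kV(I),\qquad \sum_{t:\,t-1,t\in I}\|r_t-r_{t-1}\|\le n^kV(I).$$

*(c) Let $n\ge k+1$ and $t=\max I+1$. The least-squares polynomial of $w$ on $I$ has value $\widehat w_t=\sum_{\tau\in I}\omega_\tau w_\tau$ at $t$, where $\lambda:=\sum\omega_\tau^2\lesssim1/n$ and $\sum|\omega_\tau|\lesssim1$. Moreover (Brown et al., 1975),*

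$$\mathrm{RSS}_{I\cup\{t\}}(w)=\mathrm{RSS}_I(w)+\frac{\|w_t-\widehat w_t\|^2}{1+\lambda}.\tag{4}$$

*Proof.* (a) For $n\ge k+1$, the matrices $n^{-1}\sum_{t\in I}\phi_I(t)\phi_I(t)^\top$ depend only on $n$ and are positive definite. They converge to a positive multiple of the Hilbert matrix, so their least eigenvalues are bounded below in terms of $k$. This proves the claim for $K=I$. The finitely many cases $n\le k$ follow by interpolation with degree $n-1$. Passing from $\phi_I$ to $\phi_K$ is an affine substitution with coefficients bounded by 2, which costs a factor depending only on $k$.

(b) If $n\le k+1$, interpolate $u$. Otherwise interpolate its first $k+1$ values on $I$. Then

$$r_t=\sum_{\tau=\min I+k+1}^{t}\binom{t-\tau+k}{k}\Delta^{k+1}u_\tau.$$

Each coefficient, taken as zero for $t<\tau$, is nondecreasing in $t$ and at most $n^k$. Both bounds follow.

(c) It suffices to treat scalar sequences. Since $\|\phi_I(t)\|=1$, part (a) gives $|\widehat w_t|\lesssim\|w\|_I/\sqrt n$ for every $w$. Thus $\lambda\lesssim1/n$, and Cauchy–Schwarz bounds $\sum|\omega_\tau|$.

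The sequence $(-\omega,1)$ is orthogonal to the polynomials on $I\cup\{t\}$. It is also orthogonal to the $(n-k-1)$-dimensional space of sequences supported on $I$ and annihilated by $\Pi_I$. Together with that space, it therefore spans the orthogonal complement of the polynomials on $I\cup\{t\}$. Projecting $w$ onto this complement gives (4). ∎

We also use the following bound, valid for all $x>0$:

$$\sum_{j\ge0}\min\big\{xT2^{-j},\,2^{j(k+1/2)}V\big\}\lesssim xM(x).\tag{5}$$

For $V>0$, the two arguments both equal $xM(x)$ when $2^j=T/M(x)$, and the minimum decays geometrically on either side. For $V=0$, both sides vanish.

### A.2. Wavelet Analysis

Each $Q_J$ is an orthogonal projection of rank at most $k+1$ on scalar sequences. Its range is supported on $J$, polynomial on each child, and orthogonal to the polynomials on $J$. Distinct nodes of a tree therefore have orthogonal ranges. Telescoping gives the orthogonal decomposition

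$$w-\Pi_Iw=\sum_{J\in\mathcal T(I)}Q_Jw\quad\text{on }I.\tag{6}$$

Since $Q_J$ annihilates polynomials, Lemma 2(b) gives

$$\|Q_Ju\|\le|J|^{k+1/2}V(J).\tag{7}$$

**Lemma 3.** *Fix an interval $J\subseteq[T]$ and let $Q\in\{\Pi_J,Q_J\}$. For all $x>0$,*

$$\Pr\big(\|Q\xi\|\ge x\mid\mathcal F_{\min J-1}\big)\le2\exp\Big(-\frac{x^2}{2(k+1)\sigma^2}\Big).$$

*Proof.* Pinelis (1994, Theorem 3.5) shows that Hilbert-space martingale differences $X_t$ with $\sum_t\operatorname{ess\,sup}\|X_t\|^2\le b^2$ satisfy $\Pr(\|\sum_tX_t\|\ge x)\le2e^{-x^2/(2b^2)}$. Let $\psi(t)$ list the values at $t$ of an orthonormal basis of the range of $Q$. Then $\|Q\xi\|=\|\sum_{t\in J}\psi(t)\xi_t^\top\|$ and $\sum_t\|\psi(t)\|^2\le k+1$. Apply the inequality conditionally with $X_t=\psi(t)\xi_t^\top$. ∎

### A.3. Coin Betting

**Lemma 4 (Orabona & Pál, 2016, Corollary 5).** *Let $Z_1,Z_2,\dots$ have norm at most one in a Hilbert space, let $\epsilon>0$, and set $W_i=\frac1i(\epsilon+\sum_{j<i}\langle Z_j,W_j\rangle)\sum_{j<i}Z_j$. For every $n$ and $U$,*

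$$\sum_{i\le n}\langle Z_i,U-W_i\rangle\le\epsilon+\|U\|\sqrt{n\ln\big(1+24n^2\|U\|^2/\epsilon^2\big)}.$$

## B. Proofs

The first $m$ rounds contribute at most $mGD\lesssim GD$ to the regret. In the upper bounds we therefore assume $T>m$ and sum over $m<t\le T$.

Call a round *exceptional* if it belongs to $\mathcal E=\{t:v_t>\sigma\}$. The event $\{t\in\mathcal E\}$ is $\mathcal F_{t-1}$-measurable, and $\sigma|I\cap\mathcal E|\le V(I)$ for every interval $I$.

### B.1. Proof of Lemma 1

Hoeffding's lemma gives $\mathbb E[\exp(\langle z_t,\xi_t\rangle/\sigma^2)\mid\mathcal F_{t-1}]\le\exp(\|z_t\|^2/(2\sigma^2))$. By iterated conditioning and Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_t\big(2\langle z_t,\xi_t\rangle-\|z_t\|^2\big)\le2\sigma^2\ln(2/\delta).$$

Now sum the identity

$$2\eta\langle g_t,z_t\rangle=\ell_t(u_t+z_t)-\ell_t(u_t)+2\langle z_t,\xi_t\rangle-\|z_t\|^2$$

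and divide by $2\eta$. ∎

### B.2. Proof of Theorem 1

**Step 1. Bound individual details.** Fewer than $T^2/2$ intervals have length at least two. By Lemma 3, each violates claim 1 with probability at most $2e^{-L}=\delta/T^2$. We work on the event that none does.

Let $I=[s,e]$ be an epoch. A node of $\mathcal T(I^\circ)$ either contains $e-1$ or is a complete block. In both cases it was tested in its own last round, and no restart occurred in that round. Hence $\|Q_Ju\|\le2\gamma+\gamma$, which is claim 2.

**Step 2. Sum over scales.** Consider a family of subintervals of $[T]$ in which, for each $j\ge0$, the members with length in $(2^{j-1},2^j]$ are disjoint. There are at most $2T2^{-j}$ such members, and their values $V(J)$ sum to at most $V$. By (5),

$$\sum_J\min\{\gamma,|J|^{k+1/2}V(J)\}\lesssim\gamma M(\gamma).\tag{8}$$

The nodes of all the trees $\mathcal T(I^\circ)$ form such a family, because $\lceil\log_2|J|\rceil$ strictly decreases from parent to child. Claim 2, (7) and (8) give $\sum_IS_I\lesssim\gamma M(\gamma)$.

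The epochs also form such a family. An epoch $I$ that ends in a restart contains an interval $J$ with $\|Q_Ju\|>\gamma$. By (7), $|I|^{k+1/2}V(I)>\gamma$. By (8), there are at most $CM(\gamma)$ such epochs. ∎

### B.3. Proof of Theorem 2

Work on the events of Theorem 1 and of Lemma 1, applied with $z_t=c_t-u_t$ for non-exceptional $t>m$ and $z_t=0$ otherwise. Together they have probability at least $1-\delta$. By (2),

$$\mathrm{Reg}_T\le mGD+G\sigma\ln\frac2\delta+\sum_I\Bigg(\underbrace{\frac1{2\eta}\sum_{t\in I\setminus\mathcal E}[\ell_t(c_t)-\ell_t(u_t)]}_{\texttt{term (a)}}+\underbrace{G\sum_{t\in I\cap\mathcal E}\|c_t-u_t\|}_{\texttt{term (b)}}+\underbrace{\sum_{t\in I}\langle g_t,b_t\rangle}_{\texttt{term (c)}}\Bigg).$$

Fix an epoch $I=[s,e]$. Let $r=u-\Pi_{I^\circ}u$ on $I^\circ$ and $r=0$ elsewhere, and put $A=\|r\|^2$. By (6) and Theorem 1,

$$A=\sum_J\|Q_Ju\|^2\le3\gamma S_I,\qquad\langle\xi,r\rangle=\sum_J\langle Q_J\xi,Q_Ju\rangle\le\gamma S_I.\tag{9}$$

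**Step 1. Bound the extrapolation errors.** Let $\widehat u_t$ be computed from $u$ with the same weights that produce $c_t$ from $y$, and put $d_t=u_t-\widehat u_t$. Lemma 2(c) and $\|y_\tau-u_\tau\|\le2\sigma$ give

$$\|c_t-u_t\|+\|c_t-y_t\|\lesssim\sigma+\|d_t\|.\tag{10}$$

Let $R=[s+k+1,e-1]$, which may be empty. For $t\in R$, the fit uses $[s,t-1]$, and the parameter of Lemma 2(c) is $\lambda_t\lesssim1/(t-s)$. The RSS of at most $k+1$ points is zero, so summing (4) gives

$$\sum_{t\in R}\|d_t\|^2\lesssim\sum_{t\in R}\frac{\|d_t\|^2}{1+\lambda_t}=A.\tag{11}$$

The set $I\setminus R$ has at most $k+2$ rounds. If $t\le s+k$, the fit interpolates the previous $k+1$ values, so $d_t=\Delta^{k+1}u_t$. If $t=e\ge s+k+1$, apply $\Delta^{k+1}$ to $u$ minus its least-squares polynomial on $I^\circ$. This gives

$$\Delta^{k+1}u_e=d_e+\sum_{i=1}^{k+1}(-1)^i\binom{k+1}{i}r_{e-i}.$$

In both cases,

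$$\|d_t\|\le v_t+2^{k+1}\sqrt A\qquad(t\in I\setminus R).\tag{12}$$

**Step 2. Bound term (a).** Summing (4) for $y$, and then using (10) and (11), yields

$$\sum_{t\in R}\ell_t(c_t)\le\mathrm{RSS}_{I^\circ}(y)+\sum_{t\in R}\lambda_t\ell_t(c_t)\le\mathrm{RSS}_{I^\circ}(y)+C(\sigma^2L+A).$$

By (10) and (12), the non-exceptional rounds of $I\setminus R$ add at most $C(\sigma^2+A)$. Since $u-r$ is polynomial on $I^\circ$,

$$\mathrm{RSS}_{I^\circ}(y)\le\|y-u+r\|_{I^\circ}^2=\sum_{t\in I^\circ}\ell_t(u_t)+2\langle\xi-\eta g,r\rangle+A.$$

Exceptional rounds contribute at most $4\sigma^2|I\cap\mathcal E|\le4\sigma V(I)$ to the last sum. Using (9) and $\gamma/\sigma\lesssim\sqrt L$, we obtain

$$\texttt{term (a)}\le-\langle g,r\rangle+CG\big(\sigma L+\sqrt L\,S_I+V(I)\big).$$

**Step 3. Bound term (b).** Start from (10). On $R$, use $\|d_t\|\le\sigma+\|d_t\|^2/\sigma$ and (11). On $I\setminus R$, use (12) and $\sqrt A\le\sigma+A/\sigma$. Since $\sigma<v_t$ on $\mathcal E$,

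$$\texttt{term (b)}\lesssim G\big(V(I)+A/\sigma\big)\lesssim G\big(V(I)+\sqrt L\,S_I\big).$$

**Step 4. Bound term (c).** Let $J'$ be a non-root node of $\mathcal T(I^\circ)$ with parent $J$, and let $K$ be the smallest block containing $J'$. Then $\min K=\min J'$, $|K|<2|J'|$ and $K\cap I^\circ=J'$. In particular, distinct nodes give distinct blocks.

By Lemma 2(a), the restriction of $Q_Ju$ to $J'$ equals $U_K^\top\phi_K$ for a matrix satisfying

$$\sqrt{|K|}\,\|U_K\|\lesssim\|Q_Ju\|\le3\gamma.$$

Set $U_K=0$ for all other blocks. By (6), and because each parent has two children,

$$\sum_{K\ni t}U_K^\top\phi_K(t)=r_t\quad(t\in I^\circ),\qquad\sum_K\sqrt{|K|}\,\|U_K\|\lesssim S_I.$$

Apply Lemma 4 to each block $K$, over the rounds $K\cap I$ and with comparator $U_K$. The logarithm is at most $\ln(1+CT^3L)\lesssim L$. At most $4T$ blocks meet $I$, so the terms $\epsilon$ sum to at most $4\sigma$. The comparators' total loss in round $e$ is at most $G\sum_K\|U_K\|\lesssim GS_I$. Hence

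$$\texttt{term (c)}\le\langle g,r\rangle+CG\big(\sigma+\sqrt L\,S_I\big).$$

**Step 5. Sum over epochs.** The two occurrences of $\langle g,r\rangle$ cancel. Claim 3 of Theorem 1 now gives

$$\mathrm{Reg}_T\lesssim G\big(D+V+\sigma L+\sigma LM(\gamma)\big).$$

Finally, $M(\gamma)\le L^{-1/(2k+3)}M(\sigma)$. ∎

### B.4. Proof of Theorem 3

The polynomial fit of $w$ on an interval is determined by the endpoints and the moments $\sum_\tau\tau^iw_\tau$ for $0\le i\le k$. For fixed $k$, it is computable from them in $O(d)$ operations.

Store the moments of $y$ over the epoch, together with its last $k+1$ values. At each level, store the moments of $\widetilde u$ over the current block and the preceding block. There are $O(\log T)$ nodes containing $t$, and these moments determine each test statistic through

$$\|Q_J\widetilde u\|^2=\|\Pi_{J_1}\widetilde u\|^2+\|\Pi_{J_2}\widetilde u\|^2-\|\Pi_J\widetilde u\|^2.$$

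Update (3) needs one matrix sum and one scalar sum for each current block. ∎

### B.5. Proof of Theorem 4

There are $O(\log t)$ current blocks, each storing $O(d)$ numbers. When a long block starts, its window is the most recently completed block of half its length. The moment bookkeeping of Appendix B.4 therefore gives the resource bounds.

Since $y_t-a_t=\Delta^{k+1}u_t+\Delta^{k+1}\xi_t-\eta g_t$ and $u_t-a_t=\Delta^{k+1}u_t+\Delta^{k+1}\xi_t-\xi_t$, we have

$$y_t\in\mathbb B_t\quad(t\notin\mathcal E),\qquad\|u_t-a_t\|\le v_t+\rho.\tag{13}$$

**Step 1. Choose a partition.** We use an adaptive subdivision in the style of Birman & Solomyak (1967). For a block $I$, let $I^*$ consist of $I$ and the $|I|$ preceding rounds. Start from the roots that meet $[T]$, and recursively split $I$ whenever

$$|I|\ge2\quad\text{and}\quad|I^*|^{k+1/2}V(I^*)>\sigma.\tag{14}$$

All these blocks lie in $(0,2T]$. At a given level, each round belongs to at most two of the sets $I^*$. Thus the number of split blocks of length $2^j$ is at most $C\min\{T2^{-j},2^{j(k+1/2)}V/\sigma\}$. By (5), the number $N$ of leaves satisfies

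$$N\lesssim\ln T+M(\sigma).\tag{15}$$

A long leaf $I$ has $|I^*|^{k+1/2}V(I^*)\le\sigma$, so it contains no exceptional round. Its window $I^-$ is a block with $(I^-)^*\subseteq I^*$, so $I^-$ also fails (14). Therefore $I^-$ lies inside a single leaf, namely the leaf immediately before $I$. It follows that the windows of distinct long leaves are disjoint.

**Step 2. Bound the regret on a long leaf.** Let $I$ be a long leaf that meets $[T]$, and put $n=|I|$. Sums in this step run over $I\cap[T]$.

Lemma 2(b), applied on $I^*\cap[T]$, gives $u_t=U_*^\top\phi_I(t)+r_t$. Both the largest norm of $r_t$ and the total variation of $r$ are at most $\sigma/\sqrt n$. Let $U_0$ be the initial value of $U_I$. Then $U_0-U_*$ represents the least-squares polynomial of $r+\xi$ on $I^-$. Since $|I^-|\ge k+1$, Lemma 2(a) gives

$$n\|U_0-U_*\|^2\lesssim\sigma^2+\|\Pi_{I^-}\xi\|^2.$$

Write $U_t,w_t,p_t$ for the iterates and predictions of this block. The usual expansion of squared distances for gradient descent (Zinkevich, 2003) yields

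$$\sum_t\langle h_t,(U_t-U_*)^\top\phi_I(t)\rangle\le\frac{\|U_0-U_*\|^2}{2\alpha}+\frac\alpha2\sum_t\|h_t\|^2,$$

$$\sum_t\langle h_t,w_t-r_t\rangle\le\frac{5\sigma^2}{2\alpha n}+\frac\alpha2\sum_t\|h_t\|^2.$$

In the second line, $r_t$ lies in the ball onto which $w_t$ is projected, and the initial squared distance is at most $\sigma^2/n$. Moving the comparator from $r_t$ to $r_{t+1}$ adds at most $4(\sigma/\sqrt n)\|r_{t+1}-r_t\|$ to the squared distance.

The two left-hand sides add up to $\sum_t\langle h_t,p_t-u_t\rangle$. Moreover,

$$\ell_t(p_t)-\ell_t(u_t)=2\langle h_t,p_t-u_t\rangle-\|p_t-u_t\|^2,\qquad 2\alpha\|h_t\|^2\le\frac{\|p_t-u_t\|^2+4\sigma^2}{n}.$$

The negative square absorbs the positive one. Therefore

$$\sum_t[\ell_t(p_{t,I})-\ell_t(u_t)]\le C\big(\sigma^2+\|\Pi_{I^-}\xi\|^2\big).\tag{16}$$

**Step 3. Bound the cost of weighting.** Put $\beta=1/(8\rho^2)$. The function $e^{-\beta\bar\ell_t}$ is concave on $\mathbb B_t$, because $\bar\ell_t\le4\rho^2=1/(2\beta)$ there. Apply Jensen's inequality in each round and telescope the sum of the two weights. This shows that, on every block, the cumulative $\bar\ell$-loss of $q_{t,I}$ exceeds that of either expert by at most $(\ln2)/\beta$.

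The pruned forest has at most $2N$ nodes. Induction over it gives

$$\sum_t\bar\ell_t(x_t)\le\sum_{\text{leaves }I}\ \sum_{t\in I\cap[T]}\bar\ell_t(\bar p_{t,I})+C\sigma^2N.$$

By (13), the left side is at least $\sum_{t\notin\mathcal E}\ell_t(x_t)$. A leaf that is not long contributes at most $8m\rho^2\lesssim\sigma^2$ to the right side. On a long leaf we have $y_t\in\mathbb B_t$, so $\bar\ell_t(\bar p_{t,I})\le\ell_t(p_{t,I})$. Combining these facts with (16) and $\ell_t(u_t)\ge0$ gives

$$\sum_{t\notin\mathcal E}[\ell_t(x_t)-\ell_t(u_t)]\le C\sigma^2(N+Y),\qquad Y=\sum_{I}\frac{\|\Pi_{I^-}\xi\|^2}{4(k+1)\sigma^2},\tag{17}$$

where the last sum runs over the long leaves that meet $[T]$.

**Step 4. Bound the noise.** The partition may be random, so we bound $Y$ for all candidate partitions at once. Fix a pruning with $N$ leaves whose long leaves have disjoint windows.

By Lemma 3, each summand $X$ of $Y$ satisfies $\Pr(X\ge x)\le2e^{-2x}$, conditionally on the history before its window. Its conditional exponential moment is thus at most $1+\int_0^\infty2e^{-x}dx=3$. Since the windows are disjoint, $\mathbb E e^Y\le3^N$. Markov's inequality gives

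$$\Pr\big(Y>N\ln24+\ln(2/\delta)\big)\le8^{-N}\delta/2.$$

A pruning is determined by one bit per node in depth-first order, so at most $4^N$ prunings have $N$ leaves. A union bound over all $N\ge1$ shows that, with probability at least $1-\delta/2$, the partition of Step 1 satisfies $Y\le N\ln24+\ln(2/\delta)$.

**Step 5. Combine the bounds.** Apply Lemma 1 with $z_t=x_t-u_t$ for non-exceptional $t>m$ and $z_t=0$ otherwise. By (15), (17) and Step 4, with probability at least $1-\delta$,

$$\sum_{t\notin\mathcal E}\langle g_t,x_t-u_t\rangle\le CG\sigma\big(\ln(T/\delta)+M(\sigma)\big).$$

For $t\in\mathcal E$, (13) and $x_t\in\mathbb B_t$ give $\|x_t-u_t\|\le2\rho+v_t\lesssim v_t$. These rounds add at most $CGV$, and (2) completes the proof. ∎

### B.6. Proof of Theorem 5

Algorithm 2 does not depend on $\delta$, so integrating the tail bound of Theorem 4 gives the upper bound.

For the lower bound, identify a segment of length $D$ in $\Theta$ with $[-D/2,D/2]$. Comparators and observations will lie on this segment. Losses will depend only on the coordinate of $\theta$ along it, so we may treat $\theta_t$ as a real number. It suffices to force each of the four terms separately, using a random comparator sequence drawn before the game.

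**Step 1. The terms $D$ and $V$.** Take $\widetilde u_t=u_t$ and $f_t(\theta)=G|\theta-u_t|$. A constant comparator, uniform on $\{\pm D/2\}$, forces expected regret at least $GD/2$ in the first round and nonnegative regret afterwards.

Alternatively, draw the $u_t$ independently and uniformly from $\{\pm a\}$, where $a=V/(2^{k+1}T)\le D/2$. The budget is respected, and the expected regret is at least $GaT\gtrsim GV$.

**Step 2. Reduction to estimation.** Suppose $|u_t|\le\sigma/2$. Given the comparators, draw $\widetilde u_t\in\{\pm\sigma/2\}$ independently with mean $u_t$. Let $f_t(\theta)=H(\theta-\widetilde u_t)$, where

$$H(z)=\begin{cases}Gz^2/(2\sigma),&|z|\le\sigma,\\ G|z|-G\sigma/2,&|z|>\sigma.\end{cases}$$

This loss is convex and $G$-Lipschitz, and it reveals nothing beyond $\widetilde u_t$. Let $\theta_t'$ be $\theta_t$ clipped to $[-\sigma/2,\sigma/2]$. Clipping does not increase the loss, and both $\theta_t'-\widetilde u_t$ and $u_t-\widetilde u_t$ lie in the quadratic region. Hence

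$$\mathbb E[\mathrm{Reg}_T]\ge\frac G{2\sigma}\sum_{t=1}^T\mathbb E(\theta_t'-u_t)^2.\tag{18}$$

**Step 3. The term $\sigma\ln T$.** Take a constant comparator, uniform on $[-\sigma/2,\sigma/2]$. Under a uniform prior, a Bernoulli parameter has expected posterior variance $1/(6(n+2))$ after $n$ samples. By (18),

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{G\sigma}{12}\sum_{t=1}^T\frac1{t+1}\gtrsim G\sigma\ln T.$$

**Step 4. The term $\sigma M(\sigma)$.** Write $M=M(\sigma)$. If $M<1$, Step 3 suffices. If $M>T$, then $V>\sigma T$ and $\sigma M\le V$, so Step 1 suffices. Otherwise we use Assouad's construction with

$$n=\lceil T/M\rceil\le T,\qquad B=\lfloor T/n\rfloor\ge M/4.$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. Put $\kappa=\max\{1,\|\psi^{(k+1)}\|_\infty\}$. With independent uniform signs $\chi_i$ and $a=\sigma/(8\kappa\sqrt n)$, set

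$$u_t=a\sum_{i=0}^{B-1}\chi_i\,\psi\Big(\frac{t-1/2}{n}-i\Big).\tag{19}$$

Then $v_t\le a\kappa n^{-k-1}$. Since $n\ge T/M=(\sigma T/V)^{2/(2k+3)}$, we get $\sum_tv_t\le\sigma Tn^{-k-3/2}\le V$.

Flipping one sign affects at most $n$ observations. Their Bernoulli parameters lie in $[1/4,3/4]$ and change by at most $2a/\sigma$. Bounding KL divergence by $\chi^2$ divergence in each round, the total KL divergence is at most $n\cdot\frac{16}3(2a/\sigma)^2\le\frac13$. By Pinsker's inequality, the total variation distance is below $1/2$. Every estimate of $\chi_i$ is therefore wrong with probability at least $1/4$.

In each of the $B$ groups of $n$ rounds, at least $n/3$ rounds have $u_t=a\chi_i$. In those rounds, $\mathbb E(\theta_t'-u_t)^2\ge a^2/4$. By (18),

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{G\,Bna^2}{24\sigma}\gtrsim G\sigma M.\qquad∎$$

### B.7. Proof of the Bound in Remark 4

Use the same segment, and take $f_t(\theta)=G\zeta_t\theta$ with independent uniform signs $\zeta_t$ drawn before the game. A learner that ignores $\widetilde u_t$ has expected loss zero. By Khintchine's inequality, the best constant comparator forces expected regret $\gtrsim GD\sqrt T$. This settles the case $P\le D$.

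For $D<P\le DT^{k+1}$, use (19) with $a=D/(2\kappa)$, $n=\lceil T(D/P)^{1/(k+1)}\rceil$ and $B=\lfloor T/n\rfloor$. The budget holds because $TDn^{-k-1}\le V$. Choose each $\chi_i$ to minimize the comparator's loss on its group of rounds. Khintchine's inequality gives

$$\mathbb E[\mathrm{Reg}_T]\gtrsim GaB\sqrt n\gtrsim GD\sqrt T\,(P/D)^{\frac1{2k+2}}.\qquad∎$$
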